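\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Online Covariance Estimation in Averaged SGD:\\
Sharp Dependence on Dimension and Smoothness\\ via Block-Centered Regression}
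\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the asymptotic covariance of averaged stochastic gradient descent (SGD) from one trajectory of length $n$ in $\R^d$, with step sizes $\eta_0t^{-\alpha}$ and $1/2<\alpha<1$. \citet{ni2026} found the minimax operator-norm rate $n^{-(1-\alpha)/2}$ for quadratic objectives in fixed dimension. We prove that the minimax risk has order $\min\{1,\sqrt{d/n^{1-\alpha}}\}$ for all $n$ and $d$, over a class of strongly convex non-quadratic objectives with state-dependent sub-Gaussian noise. The constants are free of $d$, and there are no logarithmic factors. The upper bound is attained online, with $O(d^2)$ memory, by regressing gradients on iterates centered within $\lceil\sqrt d\rceil$ time blocks. With a single block, the same regression can be inconsistent for the Hessian. We also identify the smoothness that the rate requires: for an $s$-H\"older Hessian it holds if and only if $s\ge(1-\alpha)/\alpha$. Below this threshold, the minimax rate in fixed dimension is $n^{-s(2+\alpha d)/(2(2s+d+2))}$.
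\end{abstract}

\section{Introduction}\label{sec:intro}

Averaging the iterates of stochastic gradient descent gives an estimator that is cheap to compute and asymptotically normal. If $x^*\in\R^d$ minimizes $F(x)=\E f(x,\zeta)$, then under regularity conditions the average $\bar x_n$ of the first $n$ iterates obeys
\begin{equation}\label{eq:clt}
\sqrt n\,(\bar x_n-x^*)\xrightarrow{d}\mathcal N(0,V),\qquad V=H^{-1}SH^{-1}
\end{equation}
\citep{ruppert1988,polyak1992}. Here $H=\nabla^2F(x^*)$, and $S$ is the covariance of $\nabla f(x^*,\zeta)$. Wald-type inference needs an estimate of $V$. When second derivatives are unavailable, one would like to obtain it from the iterates alone.

For step sizes proportional to $t^{-\alpha}$, online batch means estimate $V$ at rate $n^{-(1-\alpha)/4}$ \citep{zhu2023}, and a de-biased version reaches $n^{-(1-\alpha)/2}\sqrt{\log n}$ \citep{wei2026}. \citet{ni2026} showed that $n^{-(1-\alpha)/2}$ is the minimax rate for quadratic objectives. Their optimal estimator recovers $H$ by a least-squares regression of the stochastic gradients on the iterates.

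That theorem leaves two questions. The first is the role of the dimension. The constant in their lower bound is proportional to $d^{-1/2}$, whereas their upper-bound calculation produces a factor $d$. The second is the role of nonlinearity: an extension to Lipschitz Hessians is asserted in a remark, without proof. The two questions interact, because nonlinear terms that are negligible for fixed $d$ can dominate the regression when $d$ grows.

\paragraph{Contributions.}
Let $\mathfrak R(n,d,s)$ be the minimax operator-norm risk over the class of Section~\ref{sec:setting}, whose Hessians are H\"older with exponent $s\in(0,1]$. Our main result is
\begin{equation}\label{eq:main}
\mathfrak R(n,d,s)\asymp\min\Bigl\{1,\sqrt{\frac{d}{n^{1-\alpha}}}\Bigr\}
\qquad\text{for all } n\ge2,\ d\ge1,\quad\text{if } s\ge\frac{1-\alpha}{\alpha},
\end{equation}
with constants independent of $n$ and $d$. Lipschitz Hessians ($s=1$) are always covered. In more detail, we prove the following.
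\begin{enumerate}[(1)]
\item \textbf{Upper bound in every dimension.} A block-centered regression estimator attains \eqref{eq:main} online, for non-quadratic objectives and state-dependent noise (Theorem~\ref{thm:upper}).
\item \textbf{Matching lower bound.} No estimator does better, even on quadratics with known Gaussian noise (Theorem~\ref{thm:minimax}). A small error $\epsilon$ therefore takes $n\asymp(d/\epsilon^2)^{1/(1-\alpha)}$ iterations.
\item \textbf{Exact smoothness threshold.} For $s<(1-\alpha)/\alpha$ the rate \eqref{eq:main} fails by a power of $n$. We determine the rate that replaces it in fixed dimension (Theorem~\ref{thm:rough}).
\item \textbf{Failure of global centering.} With one block, the Hessian estimate can be inconsistent when $n^{\alpha/2}\ll d\ll n^{1-\alpha}$, even after burn-in (Proposition~\ref{prop:fail}).
\end{enumerate}

\paragraph{Rate comparison.}
Table~\ref{tab:rates} places these results next to earlier ones.

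\begin{table}[tbp]
\centering\small
\caption{Operator-norm rates for estimating $V$ from the trajectory alone. The noise assumptions differ between rows; see Section~\ref{sec:related}.}\label{tab:rates}
\smallskip
\begin{tabular}{@{}llccc@{}}
\toprule
\textbf{Reference}&\textbf{Objectives}&\textbf{Dimension}&\textbf{Rate}&\textbf{Minimax?}\\
\midrule
\citet{zhu2023}&general&fixed&$n^{-(1-\alpha)/4}$&No\\
\citet{wei2026}&general&fixed&$n^{-(1-\alpha)/2}\sqrt{\log n}$&Up to a log\\
\citet{ni2026}&quadratic&fixed&$n^{-(1-\alpha)/2}$&In $n$\\
\textbf{Theorem~\ref{thm:minimax}}&$s\ge(1-\alpha)/\alpha$&any&$1\wedge\sqrt{d/n^{1-\alpha}}$&In $n$ and $d$\\
\textbf{Theorem~\ref{thm:rough}}&$s<(1-\alpha)/\alpha$&fixed&$n^{-\frac{s(2+\alpha d)}{2(2s+d+2)}}$&In $n$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper outline.}
Section~\ref{sec:setting} defines the model class and Section~\ref{sec:estimator} the estimator. Section~\ref{sec:error} proves the upper bound. Section~\ref{sec:minimax} gives the lower bounds and treats rough Hessians. Earlier work is reviewed in Section~\ref{sec:related}. Section~\ref{sec:discussion} examines the roles of the blocks and of $\alpha$, and Section~\ref{sec:conclusion} lists open problems.

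\section{Setting and Assumptions}\label{sec:setting}

\subsection{The SGD Trajectory}

Let $\zeta_0,\zeta_1,\dots$ be independent copies of $\zeta$, and let
\begin{equation}\label{eq:sgd}
x_{t+1}=x_t-\eta_t\nabla f(x_t,\zeta_t),\qquad \eta_t=\eta_0\max\{t,1\}^{-\alpha},\qquad\alpha\in(1/2,1).
\end{equation}
The step sizes are known, so the trajectory reveals the stochastic gradients $y_t=(x_t-x_{t+1})/\eta_t$. Write
\[
\xi(x,\zeta)=\nabla f(x,\zeta)-\nabla F(x),\qquad \xi_t=\xi(x_t,\zeta_t),\qquad S(x)=\E[\xi(x,\zeta)\xi(x,\zeta)^\top].
\]
Let $\F_t=\sigma(\zeta_0,\dots,\zeta_{t-1})$ and $\E_t=\E[\,\cdot\mid\F_t]$. The Euclidean norm is $\norm\cdot$, and $\norm Z_p=(\E\norm Z^p)^{1/p}$. The standard basis vectors are $e_1,e_2,\dots$.

\subsection{Assumptions}

Fix $s\in(0,1]$ and constants $0<\mu\le1/2$, $M\ge2$, $L>0$, $0<\lambda\le1\le\sigma$ and $M_0\ge0$. The class $\Pc_{d,s}$ consists of the problems on $\R^d$ that satisfy the following for all $x,x'$ and all unit vectors $u,v$.
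\begin{enumerate}[({A}1)]
\item\label{A1} \textbf{Strong convexity.} Each $f(\cdot,\zeta)$ is twice continuously differentiable, $\nabla F=\E\nabla f$, and $\nabla^2F=\E\nabla^2f\succeq\mu I$.
\item\label{A2} \textbf{H\"older Hessian.} $\norm{u^\top\nabla^2f(x,\zeta)v}_4\le M$ and
\[
\norm{u^\top[\nabla^2f(x,\zeta)-\nabla^2f(x',\zeta)]v}_2\le L\norm{x-x'}^s.
\]
\item\label{A3} \textbf{Sub-Gaussian noise.} For all $a\in\R$,
\[
\E\exp\bigl(a\,u^\top\xi(x,\zeta)\bigr)\le\exp\bigl(\tfrac12a^2\sigma^2(1+\norm{x-x^*}^2)\bigr).
\]
\item\label{A4} \textbf{Nondegenerate noise.} $S=S(x^*)\succeq\lambda I$.
\item\label{A5} \textbf{Initialization.} The point $x_0$ is deterministic and $\norm{x_0-x^*}\le M_0\sqrt d$.
\end{enumerate}
The moment conditions concern one-dimensional projections only. For example, ridge-penalized logistic regression with sub-Gaussian covariates satisfies \ref{A1}--\ref{A3} with $s=1$ and constants free of $d$. The class also contains the quadratic models of \citet{ni2026} whose Hessian has spectrum in $[\mu,M]$.

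The letters $c,C$ denote positive constants that depend only on $\alpha,\eta_0,s,\mu,M,L,\lambda,\sigma,M_0$, and $\asymp$ means equality up to such constants. They may depend on $d$ only in Section~\ref{sec:rough}.

\subsection{Goal}

We want the order of
\[
\mathfrak R(n,d,s)=\inf_{\wh V}\ \sup_{\Pc_{d,s}}\ \E\op{\wh V-V},
\]
where $\wh V$ ranges over measurable functions of $(x_0,\dots,x_n)$. We also want to attain it in one pass with $O(d^2)$ memory.

\section{The Block-Centered Regression Estimator}\label{sec:estimator}

\paragraph{Block construction.}
For $n\ge2$, let $N$ be the largest power of two with $2N\le n$. Split the window $\W=\{N,\dots,2N-1\}$ into
\[
K=\lceil\sqrt d\,\rceil
\]
consecutive blocks $B_1,\dots,B_K$ whose sizes differ by at most one. Let $j(t)$ be the index of the block containing $t$.

\paragraph{Centered iterates.}
Let $\bar x^{(j)}$ be the mean of $x_t$ over $B_j$, and put
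\[
\tilde x_t=x_t-\bar x^{(j(t))},\qquad G=\sum_{t\in\W}\tilde x_t\tilde x_t^\top.
\]

\paragraph{Estimator.}
Define
\begin{equation}\label{eq:est}
\wh H=\Bigl(\sum_{t\in\W}y_t\tilde x_t^\top\Bigr)G^{-1},\qquad
\wh S=\frac1N\sum_{t\in\W}y_ty_t^\top,\qquad
\wh V_n=\wh H^{-1}\wh S\,(\wh H^{-1})^\top,
\end{equation}
with $\wh V_n=0$ if any of these quantities is undefined. Taking $K=1$ instead would give the Hessian estimate of \citet{ni2026}, restricted to $\W$.

\begin{remark}[Online computation]
Over each dyadic window, accumulate $x_tx_t^\top$, $y_tx_t^\top$ and $y_ty_t^\top$. Keep also the sums of $x_t$ and $y_t$ over the current block. When a block ends, centering it is a rank-one correction to the first two matrices. Report the estimate from the last completed window. This takes $O(d^2)$ memory and $O(d^2)$ operations per step, plus $O(d^3)$ operations per window. It uses neither the horizon nor the constants of the class.
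\end{remark}

\begin{remark}[Why $\sqrt d$ blocks]
The heuristic is as follows. For a non-quadratic objective, the iterates fluctuate around a point displaced from $x^*$ by up to $d\eta_t$. This point moves as $\eta_t$ decreases, while the mean gradient stays near zero. A regression reads that motion as a direction of zero curvature. Centering within $K$ blocks divides the motion by $K$, at the price of $K$ intercepts. With $K\asymp\sqrt d$, both costs are within the target error.
\end{remark}

\section{Error Analysis}\label{sec:error}

Our estimators of $V$ are translation invariant, so we take $x^*=0$ from now on. Put
\[
\eta=\eta_N,\qquad T=N\eta,\qquad r=\sqrt{d\eta},\qquad \varepsilon^2=d/T+d\eta^s.
\]
Then $\eta\asymp n^{-\alpha}$, $T\asymp n^{1-\alpha}$, and $\eta_t\in[\eta/2,\eta]$ on $\W$. The lemmas of this section assume
\begin{equation}\label{eq:regime}
d\le c_0T,
\end{equation}
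where $c_0\le1$ is a small constant that is chosen last. This forces $n$ to be large, and it gives
\begin{equation}\label{eq:small}
r^2\le T\eta\le Cn^{-(2\alpha-1)},\qquad K\le2\sqrt T.
\end{equation}
In particular, $r$ and $\eta$ may be assumed smaller than any given constant.

\subsection{Linearization}

Let $R(x)=\nabla F(x)-Hx$. By \ref{A1} and \ref{A2}, we have $\mu I\preceq\nabla^2F\preceq MI$ and
\begin{equation}\label{eq:R}
\op{\nabla R(x)}\le\min\{M,L\norm x^s\},\qquad \op{\nabla R(x)-\nabla R(x')}\le L\norm{x-x'}^s.
\end{equation}
For $p\ge2$, Minkowski's inequality gives $\norm Z_p\le\sqrt d\max_i\norm{e_i^\top Z}_p$. Also, \ref{A2} gives $\norm{u^\top[\xi(x,\zeta)-\xi(x',\zeta)]}_4\le2M\norm{x-x'}$ for unit $u$. Together with \ref{A3}, these imply
\begin{equation}\label{eq:noise}
\norm{\xi(x,\zeta)}_p\le C_p\sqrt d\,(1+\norm x),\qquad
\norm{\xi(x,\zeta)-\xi(x',\zeta)}_4\le2M\sqrt d\,\norm{x-x'},
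\end{equation}
and $\op{S(x)-S}\le C\norm x$ for $\norm x\le1$.

We use the following inequality for random vectors (\citealp{ricard2016}; \citealp[Proposition~4.3]{huang2022}). If $p\ge2$ and $\E[W\mid U]=0$, then
\begin{equation}\label{eq:smooth}
\norm{U+W}_p^2\le\norm U_p^2+(p-1)\norm W_p^2.
\end{equation}

\begin{lemma}[Contraction and moments]\label{lem:mom}
Fix $p\ge2$, and allow the constants, including $c_0$, to depend on $p$.
\begin{enumerate}[(i)]
\item Let $0<\gamma\le4\eta$ and $U'=(I-\gamma A)U+\gamma b+\gamma W$. Suppose that $\mu I\preceq A\preceq MI$, $\E[W\mid U,A,b]=0$, and $\norm W_p\le C\sqrt d\,(\norm U_p+\omega)$ for some $\omega\ge0$. Then
\begin{equation}\label{eq:step}
\norm{U'}_p^2\le(1-\mu\gamma/2)\norm U_p^2+C\gamma\bigl(\norm b_p^2+r^2\omega^2\bigr).
\end{equation}
\item For $N/2\le t\le2N$, we have $\norm{x_t}_p\le Cr$.
\end{enumerate}
\end{lemma}

\begin{proof}
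(i) By \eqref{eq:smooth} and convexity of the square,
\[
\norm{U'}_p^2\le(1-\mu\gamma)\norm U_p^2+\frac\gamma\mu\norm b_p^2+C\gamma^2d\,(\norm U_p^2+\omega^2).
\]
Since $\gamma d\le4r^2$ is small, \eqref{eq:step} follows.

(ii) For every $t$ and $x$, we have $\norm{x-\eta_t\nabla F(x)}^2\le(1+M^2\eta_t^2)\norm x^2$. Hence \eqref{eq:noise} and \eqref{eq:smooth} give
\[
1+\norm{x_{t+1}}_p^2\le(1+Cd\eta_t^2)(1+\norm{x_t}_p^2).
\]
By \ref{A5} and $\sum_t\eta_t^2<\infty$, it follows that $\norm{x_t}_p^2\le e^{Cd}$ for all $t$. From time $N/4$ onward, apply (i) with $A=\int_0^1\nabla^2F(ax_t)\,da$, $b=0$ and $\omega=1$. For $t\ge N/2$ this yields $\norm{x_t}_p^2\le e^{Cd-cT}+Cr^2$. By \eqref{eq:regime}, the first term is at most $e^{-cT/2}\le C\eta$.
\end{proof}

\subsection{Error Decomposition}

For the rest of this section set $p=8/(s(2\alpha-1))$. Choose a constant $r_0\le1$ such that $S(x)\succeq\lambda I/2$ whenever $\norm x\le r_0$. Define
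\[
\Omega=\Bigl\{\max_{t\in\W}\norm{x_t}\le r_0\Bigr\},\qquad
\xi_t^\circ=\xi\bigl(x_t\one\{\norm{x_t}\le r_0\},\zeta_t\bigr),\qquad
\Lambda=\frac1{dT}\sum_{t\in\W}\norm{x_t}^2.
\]
Lemma~\ref{lem:mom} and \eqref{eq:small} give
\begin{equation}\label{eq:Omega}
\PP(\Omega^c)\le CNr^p\le Cn^{-3},\qquad\norm\Lambda_2\le C.
\end{equation}
On $\Omega$ we have $\xi_t^\circ=\xi_t$ for $t\in\W$. Given $\F_t$, the vector $\xi_t^\circ$ is centered and sub-Gaussian with variance proxy $2\sigma^2$. Its conditional covariance $S_t$ satisfies $S_t\succeq\lambda I/2$ and $\op{S_t-S}\le C\norm{x_t}$.

Let $\nu_1,\dots,\nu_K$ be deterministic vectors, to be chosen in Lemma~\ref{lem:nonlin}, and put $\rho_t=R(x_t)-\nu_{j(t)}$. Let $\mathsf X$, $\Xi$ and $\mathsf R$ be the $d\times N$ matrices with columns $\tilde x_t$, $\xi_t^\circ$ and $\rho_t$. We have $y_t=Hx_t+\nu_{j(t)}+\rho_t+\xi_t$, and the $\tilde x_t$ sum to zero in each block. Therefore, on $\Omega$ and when $G=\mathsf X\mathsf X^\top$ is invertible,
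\begin{equation}\label{eq:decomp}
\wh H-H=\underbrace{\Xi\,\mathsf X^\top G^{-1}}_{\text{noise}}+\underbrace{\mathsf R\,\mathsf X^\top G^{-1}}_{\text{nonlinearity}}.
\end{equation}
We bound these two terms and then bound $G$ from below.

\subsection{Noise Bound}

We use Theorem~1 of \citet{abbasi2011}. Let $\chi_t$ be $\F_t$-measurable vectors. Let $\epsilon_t$ be $\F_{t+1}$-measurable scalars that are, given $\F_t$, centered and sub-Gaussian with variance proxy $\sigma_1^2$. Put $Q=\sum_t\chi_t\chi_t^\top$. Then, with probability at least $1-e^{-a}$,
\begin{equation}\label{eq:selfnorm}
\Bigl\|(I+Q)^{-1/2}\sum_t\epsilon_t\chi_t\Bigr\|^2\le\sigma_1^2\bigl(\log\det(I+Q)+2a\bigr).
\end{equation}

\begin{lemma}[Noise terms]\label{lem:noise}
For each constant $c_1>0$,
\[
\E\bigl[\op{\Xi\,\mathsf X^\top G^{-1}}^2\,\one\{G\succeq c_1TI\}\bigr]\le Cd/T.
\]
Moreover, $\E[\op{\wh S-S}^2\wedge1]\le Cr^2\le Cd/T$.
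\end{lemma}

\begin{proof}
\emph{Step 1: Predictable regressors.}
The centered iterates depend on the future. We therefore work with
\[
\chi_t=\Bigl(x_t/\sqrt T,\ \sqrt{d/|B_{j(t)}|}\;e_{j(t)}\Bigr)\in\R^{d+K},\qquad t\in\W.
\]
Hadamard's inequality gives $\log\det(I+Q)\le d\Lambda+K\log(1+d)\le Cd(1+\Lambda)$. Let
\[
Z=\Bigl\|\Bigl(\sum_t\xi_t^\circ\chi_t^\top\Bigr)(I+Q)^{-1/2}\Bigr\|_{\mathrm{op}}.
\]
Apply \eqref{eq:selfnorm} to $\epsilon_t=u^\top\xi_t^\circ$ for each $u$ in a $1/2$-net of the sphere with at most $5^d$ points. With probability at least $1-e^{-a}$, we obtain $Z^2\le C(d(1+\Lambda)+a)$. Hence $\norm{Z^2}_2\le Cd$.

\emph{Step 2: Centering.}
For $v\in\R^d$, let $\vartheta\in\R^{d+K}$ have first part $\sqrt T\,v$ and remaining coordinates $-\sqrt{|B_j|/d}\;v^\top\bar x^{(j)}$. Then
\[
\vartheta^\top\chi_t=v^\top\tilde x_t,\qquad\vartheta^\top Q\vartheta=v^\top Gv,\qquad\norm\vartheta^2\le T(1+\Lambda)\norm v^2.
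\]
Thus, for all $v$ simultaneously,
\[
\norm{\Xi\,\mathsf X^\top v}^2\le Z^2\bigl(T(1+\Lambda)\norm v^2+v^\top Gv\bigr).
\]
Take $v=G^{-1}u$ with $\norm u=1$. When $G\succeq c_1TI$, the right side is at most $CZ^2(1+\Lambda)/T$. The Cauchy--Schwarz inequality proves the first claim.

\emph{Step 3: The noise covariance.}
For unit $u$, the martingale differences $(u^\top\xi_t^\circ)^2-u^\top S_tu$ are conditionally sub-exponential with bounded parameter. Bernstein's inequality and a $1/4$-net show that, with probability at least $1-2e^{-a}$,
\[
\Bigl\|\frac1N\sum_t(\xi_t^\circ\xi_t^{\circ\top}-S_t)\Bigr\|_{\mathrm{op}}\le C\Bigl(\sqrt{\frac{d+a}N}+\frac{d+a}N\Bigr).
\]
So $S^\circ=\Xi\Xi^\top/N$ satisfies $\E\op{S^\circ-S}^2\le C(d/N+r^2)\le Cr^2$. The matrix with columns $\nabla F(x_t)/\sqrt N$ has norm at most $Mr\sqrt\Lambda$. On $\Omega\cap\{\op{S^\circ-S}\le1\}$ it follows that $\op{\wh S-S^\circ}\le C(r\sqrt\Lambda+r^2\Lambda)$. Now use \eqref{eq:Omega} and $T\eta\le C$.
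\end{proof}

\subsection{Nonlinearity Bound}

For $s=1$, the direct bound $\norm{R(x_t)}\le L\norm{x_t}^2$ gives an error $d\sqrt\eta$ in \eqref{eq:decomp}. We need $\sqrt{d\eta}$. The gain comes from the fact that each projection of $R(x_t)$ is concentrated around its mean. We first prove this with the step size frozen.

For $\gamma\in[\eta/2,\eta]$, define
\[
z_0(x)=x,\qquad z_{k+1}(x)=z_k(x)-\gamma\nabla f(z_k(x),\zeta_k),\qquad\varrho=1-\mu\gamma/2.
\]
Iterating \eqref{eq:step} gives $\norm{z_k(x)}_p\le\norm x+Cr$.

\begin{lemma}[Variance of the remainder]\label{lem:var}
For every unit vector $u$ and every integer $\tau\ge1$,
\[
\Var\bigl(u^\top R(z_\tau(0))\bigr)\le Cd\eta^{1+s}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Dependence on the starting point.}
Fix $x,h\in\R^d$. Write $z_k=z_k(x)$ and $D_k=z_k(x+h)-z_k$. Define $J_0=I$ and $J_{k+1}=(I-\gamma\nabla^2f(z_k,\zeta_k))J_k$. By \eqref{eq:noise} and \ref{A2}, both $D_k$ and $J_kh$ satisfy \eqref{eq:step} in $L^4$ with $b=0$ and $\omega=0$. Hence
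\[
\norm{D_k}_4\le\varrho^{k/2}\norm h,\qquad\norm{J_kh}_4\le\varrho^{k/2}\norm h.
\]
The difference $E_k=D_k-J_kh$ satisfies $E_0=0$ and
\begin{gather*}
E_{k+1}=(I-\gamma\nabla^2f(z_k,\zeta_k))E_k-\gamma q_k,\\
q_k=\int_0^1\bigl[\nabla^2f(z_k+aD_k,\zeta_k)-\nabla^2f(z_k,\zeta_k)\bigr]D_k\,da.
\end{gather*}
By \ref{A2}, $\E_k(v^\top q_k)^2\le L^2\norm{D_k}^{2+2s}$ for every unit $v$. Apply \eqref{eq:step} in $L^2$ with $A=\nabla^2F(z_k)$, $b=-\E_kq_k$ and $\omega=\norm{D_k}_4^{1+s}$. This gives
\[
\norm{E_{k+1}}_2^2\le\varrho\norm{E_k}_2^2+C\gamma\varrho^{(1+s)k}\norm h^{2+2s}.
\]
Since $\gamma\sum_{k\ge0}\varrho^{sk}\le C$, we get $\norm{E_k}_2\le C\varrho^{k/2}\norm h^{1+s}$.

\emph{Step 2: Expansion of the conditional mean.}
Let $\phi=u^\top R$, and put
\[
\psi_k(x)=\E\phi(z_k(x)),\qquad w_k(x)=\E[J_k^\top\nabla\phi(z_k(x))].
\]
We have $|w_k(x)^\top h|\le\norm{J_kh}_2\norm{\nabla\phi(z_k)}_2$. Step~1 and \eqref{eq:R} therefore give
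\begin{align}
\norm{w_k(x)}&\le C\varrho^{k/2}(\norm x+r)^s,\label{eq:w}\\
|\psi_k(x+h)-\psi_k(x)-w_k(x)^\top h|&\le M\,\E\norm{E_k}+L\,\E\norm{D_k}^{1+s}\le C\varrho^{k/2}\norm h^{1+s}.\label{eq:psi}
\end{align}

\emph{Step 3: Summing conditional variances.}
Now let $z_i=z_i(0)$. The sequence $\psi_{\tau-i}(z_i)$, $0\le i\le\tau$, is a martingale ending at $\phi(z_\tau)$. Write $z_{i+1}=x+h$ with $x=z_i-\gamma\nabla F(z_i)$ and $h=-\gamma\xi(z_i,\zeta_i)$. Then $x$ is $\F_i$-measurable and $\norm x\le\norm{z_i}$. Put $k=\tau-i-1$. We use \eqref{eq:w} and \ref{A3} for the linear term, and \eqref{eq:psi} and \eqref{eq:noise} for the rest:
\[
\E\Var\bigl(\psi_k(z_{i+1})\mid\F_i\bigr)\le\E\bigl(\psi_k(x+h)-\psi_k(x)\bigr)^2\le C\varrho^k\bigl(\eta^2r^{2s}+(\eta^2d)^{1+s}\bigr).
\]
As $\sum_k\varrho^k\le C/\eta$, the total variance is at most $C\eta^{1+s}(d^s+dr^{2s})\le Cd\eta^{1+s}$.
\end{proof}

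To pass to the operator norm, we use a form of the inequality of \citet{rudelson1999}; see \citet[Theorem~5.1]{tropp2016}. For independent random vectors $Y_i\in\R^d$,
\begin{equation}\label{eq:rudelson}
\E\Bigl\|\sum_iY_iY_i^\top\Bigr\|_{\mathrm{op}}\le2\Bigl\|\sum_i\E Y_iY_i^\top\Bigr\|_{\mathrm{op}}+C\log(2d)\,\E\max_i\norm{Y_i}^2.
\end{equation}

\begin{lemma}[Nonlinearity term]\label{lem:nonlin}
There are deterministic vectors $\nu_j$ with $\norm{\nu_j}\le Cr^{1+s}$ for which $\E\op{\mathsf R}^2\le CT\varepsilon^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: Frozen copies.}
Let $\tau=\lceil4\log n/(\mu\eta)\rceil$, so that $\varrho^\tau\le1/n$. By \eqref{eq:small}, $\tau/N\le C\log n/T\le1/(2K)$. Let $\gamma_j$ be the step size at the start of $B_j$. For $t\in B_j$, run SGD from $0$ with constant step $\gamma_j$ on the samples $\zeta_{t-\tau},\dots,\zeta_{t-1}$, and call the result $x_t'$. The law of $x_t'$ depends only on $j$. We may thus define $\nu_j=\E R(x_t')$, and \eqref{eq:R} gives $\norm{\nu_j}\le Cr^{1+s}$.

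For $t-\tau\le k\le t$, let $U_k$ be the difference between $x_k$ and this run at time $k$. Then
\[
U_{k+1}=U_k-\gamma_j\bigl[\nabla f(x_k,\zeta_k)-\nabla f(x_k-U_k,\zeta_k)\bigr]-(\eta_k-\gamma_j)\nabla f(x_k,\zeta_k).
\]
Here $k\ge N/2$ and $|\eta_k/\gamma_j-1|\le C/K$. So \eqref{eq:step} applies in $L^4$ with $\norm b_4\le Cr/K$ and $\omega=1/K$. Since $K^2\ge d$,
\[
\norm{x_t-x_t'}_4^2\le Cr^2(n^{-1}+K^{-2})\le C\eta.
\]
By \eqref{eq:R} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:couple}
\sum_{t\in\W}\E\norm{R(x_t)-R(x_t')}^2\le CNr^{2s}\eta\le CTd\eta^s.
\end{equation}

\emph{Step 2: Independent subsequences.}
Let $Y_t=R(x_t')-\nu_{j(t)}$. Lemma~\ref{lem:var} gives $\op{\E Y_tY_t^\top}\le Cd\eta^{1+s}$. Since $\norm{x_t'}_p\le Cr$, we also have $\E\max_t\norm{Y_t}^2\le CN^{4/p}r^{2+2s}$. Within a residue class modulo $\tau$, the $Y_t$ use disjoint samples and are independent. Apply \eqref{eq:rudelson} to each class and add:
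\[
\E\Bigl\|\sum_{t\in\W}Y_tY_t^\top\Bigr\|_{\mathrm{op}}\le CTd\eta^s+C\log(2d)\,(\tau r^2)\,(N^{4/p}r^{2s}).
\]
We have $\tau r^2\le Cd\log n$. By \eqref{eq:small} and the choice of $p$, we have $N^{4/p}r^{2s}\le Cn^{-s(2\alpha-1)/2}$. This power of $n$ absorbs both logarithms, so the last term is at most $Cd$. Together with \eqref{eq:couple}, this gives $\E\op{\mathsf R}^2\le C(Td\eta^s+d)=CT\varepsilon^2$.
\end{proof}

\subsection{The Design Matrix}

\begin{lemma}[Smallest eigenvalue]\label{lem:gram}
There is a constant $c_1>0$ such that $\PP(\lambda_{\min}(G)<c_1T)\le C\varepsilon^2$.
\end{lemma}

\begin{proof}
We compare the iterates with the linear process
\[
\ell_N=x_N,\qquad\ell_{t+1}=(I-\eta_tH)\ell_t-\eta_t(\nu_{j(t)}+\xi_t^\circ).
\]
Let $G^\ell$ be its block-centered Gram matrix. By \eqref{eq:step}, $\norm{\ell_t}_2\le Cr$, so $\E\tr G^\ell\le CdT$.

\emph{Step 1: One direction.}
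Fix $\theta\in\R^d$ with $1/2\le\norm\theta\le3/2$, and let $m=\lceil1/\eta\rceil$. Let $\mathcal T$ be the set of $t$ for which $t$ and $t+m$ lie in the same block. For $t\in\mathcal T$, put $\Delta_t=\sqrt m\,\theta^\top(\ell_{t+m}-\ell_t)$. Then $\Delta_t=a+W$, where $a$ is $\F_t$-measurable and
\[
W=-\sqrt m\sum_{k=t}^{t+m-1}\eta_k\,\theta^\top\prod_{i=k+1}^{t+m-1}(I-\eta_iH)\,\xi_k^\circ.
\]
The matrix products have spectrum in $[c,1]$. Hence, given $\F_t$, the variable $W$ is centered, has variance at least $c$, and is sub-Gaussian with bounded proxy. Thus $\E_t\Delta_t^2\ge a^2+c$ and $\E_t\Delta_t^4\le C(a^4+1)$. The Paley--Zygmund inequality gives $\PP(|\Delta_t|\ge c\mid\F_t)\ge c$, and so $\E_te^{-\Delta_t^2/4}\le e^{-c}$.

Each index belongs to at most two pairs $(t,t+m)$, which gives
\[
\theta^\top G^\ell\theta\ge\frac1m\sum_{t\in\mathcal T}\frac{\Delta_t^2}4.
\]
Each residue class modulo $m$ contains at least $N/m-2K\ge T/4$ elements of $\mathcal T$. Use convexity of the exponential across the $m$ classes and successive conditioning within each class. For some constant $c_2>0$, we obtain
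\begin{equation}\label{eq:laplace}
\E\exp(-\theta^\top G^\ell\theta)\le e^{-4c_2T}.
\end{equation}

\emph{Step 2: All directions.}
Let $v$ be a unit eigenvector for $\lambda_{\min}(G^\ell)$. The ball of radius $\sqrt{d/T}$ about $v$ lies in the shell $1/2\le\norm\theta\le3/2$. The mean of $\theta^\top G^\ell\theta$ over this ball is at most $\lambda_{\min}(G^\ell)+\tr G^\ell/T$. Integrate \eqref{eq:laplace} over the shell, restrict the integral to the ball, and apply Jensen's inequality:
\[
\E\exp\Bigl(-\lambda_{\min}(G^\ell)-\frac{\tr G^\ell}T\Bigr)\le\Bigl(\frac{9T}{4d}\Bigr)^{d/2}e^{-4c_2T}\le e^{-3c_2T}.
\]
The last step holds because $d/T\le c_0$ is small. By Markov's inequality,
\begin{equation}\label{eq:gramlin}
\PP\bigl(\lambda_{\min}(G^\ell)\le c_2T\bigr)\le\PP(\tr G^\ell>c_2T^2)+e^{-c_2T}\le Cd/T.
\end{equation}

\emph{Step 3: Return to the iterates.}
On $\Omega$, the difference $\delta_t=x_t-\ell_t$ satisfies $\delta_N=0$ and
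\[
\delta_{t+1}=(1-M\eta_t)\delta_t+\eta_t\bigl[(MI-H)\delta_t-\rho_t\bigr].
\]
For $k<t$ in $\W$, let $\pi_{kt}=\prod_{i=k+1}^{t-1}(1-M\eta_i)$ and $\mathcal K_{kt}=\sqrt{\eta_k\eta_t}\,\pi_{kt}$. Set $\mathcal K_{kt}=0$ for $k\ge t$. Let $\mathsf D'$ and $\mathsf R'$ have columns $\sqrt{\eta_t}\,\delta_t$ and $\sqrt{\eta_t}\,\rho_t$. Unrolling the recursion gives
\[
\mathsf D'=\bigl[(MI-H)\mathsf D'-\mathsf R'\bigr]\mathcal K.
\]
The sums $\sum_{k<t}\eta_k\pi_{kt}$ and $\sum_{t>k}\eta_t\pi_{kt}$ telescope, and both are at most $1/M$. Schur's test with weights $\sqrt{\eta_t}$ therefore gives $\op{\mathcal K}\le1/M$. Since $\op{MI-H}\le M-\mu$, it follows that $\op{\mathsf D'}\le\op{\mathsf R'}/\mu$.

Block centering is an orthogonal projection, and $\eta_t\in[\eta/2,\eta]$. Hence on $\Omega$,
\[
\sqrt{\lambda_{\min}(G)}\ge\sqrt{\lambda_{\min}(G^\ell)}-\sqrt2\,\op{\mathsf R}/\mu.
\]
The lemma follows with $c_1=c_2/4$ from \eqref{eq:Omega}, \eqref{eq:gramlin}, Lemma~\ref{lem:nonlin} and Markov's inequality.
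\end{proof}

\subsection{Convergence Rate}

Every problem in the class has $\op V\le\sigma^2/\mu^2$. To bound the expected error, we truncate:
\begin{equation}\label{eq:trunc}
\wh V_n^{\mathrm{tr}}=\wh V_n\,\one\{\op{\wh V_n}\le1+\sigma^2/\mu^2\}.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $s\in(0,1]$, $n\ge2$, $d\ge1$ and every problem in $\Pc_{d,s}$,
\[
\E\bigl[\op{\wh V_n-V}^2\wedge1\bigr]\le C\min\Bigl\{1,\ \frac d{n^{1-\alpha}}+\frac d{n^{\alpha s}}\Bigr\}.
\]
The same bound holds for $\E\op{\wh V_n^{\mathrm{tr}}-V}^2$.
\end{theorem}

\begin{proof}
If \eqref{eq:regime} fails, the first bound is trivial. Otherwise, work on $\Omega\cap\{G\succeq c_1TI\}$, whose complement has probability at most $C\varepsilon^2$ by \eqref{eq:Omega} and Lemma~\ref{lem:gram}. On this event $\op{\mathsf X^\top G^{-1}}^2\le1/(c_1T)$. Then \eqref{eq:decomp} and Lemmas~\ref{lem:noise} and~\ref{lem:nonlin} give $\E[\op{\wh H-H}^2\wedge1]\le C\varepsilon^2$, where an undefined $\wh H$ counts as error $1$.

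The map $(A,B)\mapsto A^{-1}B(A^{-1})^\top$ is $C$-Lipschitz on the set where $\op{A-H}\le\mu/2$ and $\op{B-S}\le1$. Hence
\begin{equation}\label{eq:plug}
\op{\wh V_n-V}\wedge1\le C\bigl(\op{\wh H-H}\wedge1\bigr)+C\bigl(\op{\wh S-S}\wedge1\bigr).
\end{equation}
With Lemma~\ref{lem:noise}, this proves the first bound. The second follows from $\op{\wh V_n^{\mathrm{tr}}-V}\le C(\op{\wh V_n-V}\wedge1)$.
\end{proof}

\section{Minimax Rate}\label{sec:minimax}

We first match Theorem~\ref{thm:upper} from below when $s\ge(1-\alpha)/\alpha$. We then find the fixed-dimensional rate for smaller $s$.

\subsection{Divergence Between Trajectory Laws}

The lower bounds use the model
\begin{equation}\label{eq:gauss}
f(x,\zeta)=F(x)+\zeta^\top x,\qquad\zeta\sim\mathcal N(0,I),\qquad x_0=x^*=0.
\end{equation}
Let $P_F$ be the law of $(x_0,\dots,x_n)$. The transitions are Gaussian with covariance $\eta_t^2I$. As in \citet{ni2026}, the chain rule gives
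\begin{equation}\label{eq:kl}
\KL(P_F\,\|\,P_{F'})=\frac12\sum_{t<n}\E_F\norm{\nabla F(x_t)-\nabla F'(x_t)}^2.
\end{equation}
Suppose that $F$ is quadratic and $v$ is a unit eigenvector of $H$ with eigenvalue $\beta\in[1,2]$. Then $v^\top x_t$ is centered Gaussian, and its variance obeys $\upsilon_{t+1}=(1-\beta\eta_t)^2\upsilon_t+\eta_t^2$. Because $\eta_t/\eta_{t+1}=1+o(\eta_t)$,
\[
\frac{\upsilon_{t+1}}{\eta_{t+1}}=\bigl(1-(2\beta+o(1))\eta_t\bigr)\frac{\upsilon_t}{\eta_t}+(1+o(1))\eta_t.
\]
So $\upsilon_t/\eta_t\to1/(2\beta)$ uniformly in $\beta$. As $\upsilon_t\ge\eta_{t-1}^2$, we conclude that
\begin{equation}\label{eq:variance}
\Var(v^\top x_t)\asymp\eta_t\qquad(t\ge1).
\end{equation}

We use two standard testing bounds \citep[Chapter~2]{tsybakov2009}. By Le~Cam's bound, two problems with $\KL\le1$ whose covariances are $\Delta$ apart force risk at least $c\Delta$. By Fano's inequality, so do $m\ge4$ problems whose covariances are pairwise $\Delta$ apart, provided that $\max_i\KL(P_i\,\|\,P_0)\le\frac14\log m$ for some law $P_0$.

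\subsection{The Rate in Every Dimension}

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\alpha\in(1/2,1)$ and $(1-\alpha)/\alpha\le s\le1$. There are constants $c,C>0$, independent of $n$ and $d$, such that for all $n\ge2$ and $d\ge1$,
\[
c\min\Bigl\{1,\sqrt{\frac d{n^{1-\alpha}}}\Bigr\}\le\mathfrak R(n,d,s)\le C\min\Bigl\{1,\sqrt{\frac d{n^{1-\alpha}}}\Bigr\}.
\]
The online estimator $\wh V_n^{\mathrm{tr}}$ attains the upper bound. The lower bound holds already for quadratic objectives in the model \eqref{eq:gauss}.
\end{theorem}

\begin{proof}
Since $\alpha s\ge1-\alpha$, the upper bound follows from Theorem~\ref{thm:upper}. We prove the lower bound.

\emph{Step 1: Hypotheses.}
For a unit vector $v$ and $\delta\in(0,1]$, let $F_0(x)=\frac12\norm x^2$ and $F_v(x)=F_0(x)+\frac\delta2(v^\top x)^2$. These problems lie in $\Pc_{d,s}$. Their covariances are $V_0=I$ and
\[
V_v=I-\delta'vv^\top,\qquad\delta'=1-(1+\delta)^{-2}\ge3\delta/4.
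\]
By \eqref{eq:kl} and \eqref{eq:variance}, $\KL(P_{F_v}\,\|\,P_{F_0})\le C\delta^2n^{1-\alpha}$.

\emph{Step 2: Packing.}
Let $d\ge4$. Extend the standard basis to a maximal family of unit vectors $v_1,\dots,v_m$ with $|v_i^\top v_j|\le\sqrt3/2$ for $i\ne j$. The sets $\{v:|v^\top v_i|>\sqrt3/2\}$ cover the sphere, and each has normalized measure at most $2e^{-3d/8}$. Hence $m\ge4$ and $\log m\ge3d/8-\log2\ge d/6$. For $i\ne j$,
\[
\op{V_{v_i}-V_{v_j}}=\delta'\sqrt{1-(v_i^\top v_j)^2}\ge3\delta/8.
\]

\emph{Step 3: Choice of $\delta$.}
Take $\delta=c\min\{1,\sqrt{d/n^{1-\alpha}}\}$ with $c$ so small that the divergence in Step~1 is at most $d/24$. For $d\ge4$, Fano's inequality gives risk at least $c\delta$. For $d\le3$, apply Le~Cam's bound to $F_0$ and $F_{e_1}$.
\end{proof}

\subsection{Extension Below the Smoothness Threshold}\label{sec:rough}

In this subsection $d$ is fixed, constants may depend on $d$, and $0<s<(1-\alpha)/\alpha$. Put
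\[
h=N^{-\frac{2+\alpha d}{2(2s+d+2)}}.
\]
Then $h/\sqrt\eta\asymp(N\eta^{1+s})^{-1/(2s+d+2)}$. Since $N\eta^{1+s}$ grows like a power of $n$ and is at most $C/\eta$,
\begin{equation}\label{eq:h}
N(h/\sqrt\eta)^d\asymp h^{-2-2s},\qquad c\eta^{1/3}\le h/\sqrt\eta\le Cn^{-c}.
\end{equation}
In particular, $h^{2s}\asymp T^{-1}(\sqrt\eta/h)^{d+2}$ exceeds $1/T$ by a power of $n$.

\paragraph{Estimator construction.}
We want to use only the iterates that come within distance of order $h$ of $x^*$. As $x^*$ is unknown, we approach it in stages. Let $i_*=1+\lceil2/s\rceil$, and split $\W$ into consecutive intervals $\W_0,\dots,\W_{i_*}$ whose lengths differ by at most one. Define the radii
\[
h_i=\max\bigl\{h,\ \eta^{(1+s/2)^{i-1}/2}\bigr\}.
\]
For large $n$, \eqref{eq:h} gives $h_1=\sqrt\eta$, $h_{i_*}=h$ and $h_i^{1+s/2}\le h_{i+1}\le h_i$.

Let $a_0$ be the mean of the iterates over $\W_0$, and put $e_0=0$. Stage $i=1,\dots,i_*$ proceeds as follows. For $k=0,\dots,d$, let $(\hat x_k,\hat y_k)$ be the mean of $(x_t,y_t)$ over the times $t\in\W_i$ with
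\[
\norm{x_t-a_{i-1}-h_ie_k}\le h_i/(4\sqrt d).
\]
Define $\wh H_i$ and $a_i$ by
\[
\wh H_i(\hat x_k-\hat x_0)=\hat y_k-\hat y_0\quad(k=1,\dots,d),\qquad a_i=\hat x_0-\wh H_i^{-1}\hat y_0.
\]
The estimator $\wh V_n^{\mathrm{loc}}$ is given by \eqref{eq:est} and \eqref{eq:trunc} with $\wh H_{i_*}$ in place of $\wh H$. It is zero if any step is undefined. It runs online with $O(d^2)$ memory and uses the value of $s$.

\begin{theorem}[Minimax rate for rough Hessians]\label{thm:rough}
Fix $d\ge1$, $\alpha\in(1/2,1)$ and $0<s<(1-\alpha)/\alpha$. Then
\[
\mathfrak R(n,d,s)\asymp n^{-\frac{s(2+\alpha d)}{2(2s+d+2)}},
\]
and $\wh V_n^{\mathrm{loc}}$ attains this rate. It is slower than $n^{-(1-\alpha)/2}$ by a power of $n$.
\end{theorem}

The proof needs a lower bound on the number of visits to a small ball. The noise may be discrete, so we use a test function rather than a density estimate. Below, $n$ is large, and \emph{with high probability} (w.h.p.) means with probability $1-O(1/n)$, uniformly over the class. Put $b=n^{\min\{s,1-\alpha\}/30}$. By Lemma~\ref{lem:mom}(ii) with large $p$, and by \ref{A3}, w.h.p.
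\begin{equation}\label{eq:good}
\norm{x_t}\le b\sqrt\eta\quad(N\le t\le2N),\qquad\xi_t=\xi_t^\circ\ \text{ and }\ \norm{\xi_t}\le b\quad(t\in\W).
\end{equation}

\begin{lemma}[Visits to a small ball]\label{lem:visits}
Let $a$ be $\F_{\min\W_i}$-measurable with $\norm a\le2\sqrt\eta$. Then w.h.p.\ at least $ch^{-2-2s}$ times $t\in\W_i$ satisfy $\norm{x_t-a}\le h/(4\sqrt d)$.
\end{lemma}

\begin{proof}
Put
\[
\theta=\frac h{32d^{3/2}\sigma\sqrt\eta},\qquad w_t=\frac{S^{-1/2}(x_t-a)}{\sqrt\eta},\qquad q(w)=\sqrt{\theta^2+\norm w^2},\qquad q_t=q(w_t).
\]
If $q_t<8d\theta$, then $\norm{x_t-a}\le h/(4\sqrt d)$. Let $m$ be the number of such $t\in\W_i$. By \eqref{eq:h}, it suffices to show $m\ge cN\theta^d$. Note also that $b^4\sqrt\eta/\theta\le Cb^4\eta^{1/6}\to0$.

\emph{Step 1: Time spent in a bounded region.}
Expand $\norm{x_{t+1}}^2$, use strong convexity, and sum over $\W$:
\[
\mu\eta\sum_t\norm{x_t}^2\le\norm{x_N}^2-2\sum_t\eta_tx_t^\top\xi_t+\eta^2\sum_t\norm{y_t}^2.
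\]
On \eqref{eq:good}, the first term is at most $b^2\eta$. The middle sum then agrees with the martingale $\sum_t\eta_tx_t^\top\xi_t^\circ\one\{\norm{x_t}\le b\sqrt\eta\}$, which is sub-Gaussian with proxy $C\eta^2b^2T$. Bernstein's inequality gives $\sum_t\norm{y_t}^2\le CN$ w.h.p. So w.h.p.\ the right side is at most $C\eta T$, and $\sum_{t\in\W_i}q_t^2\le CN$. Consequently, for a constant $C_1$, w.h.p.\ at least half of the times in $\W_i$ have $q_t\le C_1$.

\emph{Step 2: A test function.}
For a constant $A\ge1$ to be chosen, define
\[
g(z)=\Bigl(\frac\theta z\Bigr)^d\Bigl(1+\frac\theta z\Bigr)e^{-A(z+z^2)}\quad(z\ge\theta),\qquad\phi(w)=\int_{q(w)}^\infty zg(z)\,dz.
\]
Since $zg(z)\le2\theta e^{-z}$, we have $0\le\phi\le1$. Write $q=q(w)$ and $g=g(q)$. Differentiation gives $\nabla\phi=-gw$ and
\[
\tr\nabla^2\phi=g\Bigl[-\frac{d\theta^2}{q^2}+\Bigl(1-\frac{\theta^2}{q^2}\Bigr)\Bigl(\frac\theta{q+\theta}+A(q+2q^2)\Bigr)\Bigr].
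\]
Thus $\tr\nabla^2\phi\ge-2d$ everywhere, and
\begin{equation}\label{eq:lap}
\tr\nabla^2\phi\ge g\Bigl[\frac\theta{8q}+\frac A2(q+q^2)\Bigr]\qquad\text{when }q\ge8d\theta.
\end{equation}
For $k=1,2$ we have $|g^{(k)}(z)|\le C_A\,g(z)(1+z)^{2k}/z^k$. Hence, for $q\le Cb$, the second and third derivatives of $\phi$ are bounded by $C_Ab^2g$ and $C_Ab^4g/q$.

\emph{Step 3: One-step drift.}
Work on the $\F_t$-event $\{\norm{x_t}\le b\sqrt\eta\}$, where $q_t\le Cb$. Let
\[
\Delta=(w_{t+1}-w_t)\one\{\norm{\xi_t}\le b\},\qquad Z_t=\phi(w_t+\Delta)-\phi(w_t).
\]
Here $w_{t+1}-w_t=-\eta_t\eta^{-1/2}S^{-1/2}y_t$, and the truncation changes its first two conditional moments by $O(e^{-cb^2})$. Using $\op{S(x_t)-S}\le C\norm{x_t}$, we get
\[
\norm{\E_t\Delta}\le C\eta(1+q_t),\qquad
\Bigl\|\E_t\Delta\Delta^\top-\frac{\eta_t^2}\eta I\Bigr\|_{\mathrm{op}}\le Cb\eta^{3/2},\qquad
\E_t\norm\Delta^3\le C\eta^{3/2}.
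\]
Also $\norm\Delta\le Cb\sqrt\eta$. Along the step, $q$ and $g$ therefore change by a factor $1+O_A(b^2\sqrt\eta/\theta)=1+o(1)$. Evaluate $q$ and $g$ at $w_t$. Then $\E_tZ_t^2\le C\eta(gq)^2\le C\eta gq$, and Taylor's formula gives
\[
\E_t(Z_t-Z_t^2)\ge\frac{\eta_t^2}{2\eta}\tr\nabla^2\phi(w_t)-C\eta g(q+q^2)-C_Ab^4\eta^{3/2}\frac gq.
\]
The constant $C$ is free of $A$, the last term is $o(\eta g\theta/q)$, and $\eta_t^2/(2\eta)\in[\eta/8,\eta/2]$. Fix $A$ large. By \eqref{eq:lap}, the right side is at least $\eta gq$ when $q\ge8d\theta$. It is at least $-C\eta$ when $q<8d\theta$. Since $gq\ge c\theta^d$ for $q\le C_1$,
\[
\E_t(Z_t-Z_t^2)\ge\beta_t:=c\eta\theta^d\,\one\{8d\theta\le q_t\le C_1\}-C\eta\,\one\{q_t<8d\theta\}.
\]

\emph{Step 4: Counting visits.}
We have $|Z_t|\le1$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. Hence
\[
\E\exp\Bigl(\sum_{t\in\W_i}(\beta_t-Z_t)\one\{\norm{x_t}\le b\sqrt\eta\}\Bigr)\le1.
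\]
On \eqref{eq:good}, the sum of the $Z_t$ telescopes and is at most $1$. Markov's inequality and Step~1 give, w.h.p.,
\[
c\eta\theta^d\bigl(|\W_i|/2-m\bigr)-C\eta m\le1+\log n.
\]
By \eqref{eq:h}, $\eta N\theta^d\ge ch^{-2s}\gg\log n$. Therefore $m\ge cN\theta^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
The claimed rate has the order of $h^s$.

\emph{Step 1: Lower bound.}
Let $\varphi$ be smooth, supported in the unit ball, and equal to $\frac12\norm x^2$ near $0$. In the model \eqref{eq:gauss}, compare
\[
F_0(x)=\tfrac12\norm x^2\qquad\text{and}\qquad F_1(x)=F_0(x)+\kappa h^{2+s}\varphi(x/h).
\]
The Hessian of the perturbation has norm at most $C\kappa h^s$ and $s$-H\"older constant at most $C\kappa$. For a small constant $\kappa$, both problems thus lie in $\Pc_{d,s}$. Their covariances $I$ and $(1+\kappa h^s)^{-2}I$ are at least $c\kappa h^s$ apart. By \eqref{eq:kl}, \eqref{eq:variance} and \eqref{eq:h},
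\[
\KL(P_{F_0}\,\|\,P_{F_1})\le C\kappa^2h^{2+2s}\sum_{t<n}P_{F_0}(\norm{x_t}\le h)\le C\kappa^2h^{2+2s}\bigl(1+n(h/\sqrt\eta)^d\bigr)\le C\kappa^2.
\]
Le~Cam's bound gives $\mathfrak R(n,d,s)\ge ch^s$.

\emph{Step 2: The first center.}
The vector $Ha_0$ is the mean of $y_t-\xi_t-R(x_t)$ over $\W_0$. Since $y_t=(x_t-x_{t+1})/\eta_t$, summation by parts and \eqref{eq:good} bound the mean of $y_t$ by $Cb\sqrt\eta/T$. The mean of $\xi_t$ is w.h.p.\ at most $\log n/\sqrt N=\sqrt\eta\log n/\sqrt T$ in norm. The mean of $R(x_t)$ is at most $Cb^2\eta^{(1+s)/2}$. All three bounds are $o(\sqrt\eta)$, so $\norm{a_0}\le h_1$ w.h.p.

\emph{Step 3: One stage.}
Work on the event $\norm{a_{i-1}}\le h_i$, which is determined at the start of $\W_i$. Each of the $d+1$ balls has radius at least $h/(4\sqrt d)$ and a center of norm at most $2\sqrt\eta$. By Lemma~\ref{lem:visits}, w.h.p.\ their visit counts satisfy $m_k\ge m_*:=ch^{-2-2s}$.

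Let $\hat\xi_k$ be the mean of $\xi_t^\circ$ over the visits to ball $k$. Whether $t$ is a visit is $\F_t$-measurable. Hence $\E\exp(\beta m_ku^\top\hat\xi_k-\beta^2\sigma^2m_k)\le1$ for unit $u$ and real $\beta$. Taking $\beta=z/(2\sigma^2)$ gives
\[
\PP(u^\top\hat\xi_k\ge z,\ m_k\ge m_*)\le\exp\bigl(-m_*z^2/(4\sigma^2)\bigr).
\]
So $\Gamma_i=h^{-1-s}\max_k\norm{\hat\xi_k}\one\{m_k\ge m_*\}$ satisfies $\E\Gamma_i\le C$, and $\Gamma_i\le\log n$ w.h.p.

All visited points have norm at most $3h_i$. Thus w.h.p.\ $\hat y_k=H\hat x_k+\epsilon_k$ with $\norm{\epsilon_k}\le C(1+\Gamma_i)h_i^{1+s}$. The matrix with columns $\hat x_k-\hat x_0$ is within $h_i/2$ of $h_iI$ in Frobenius norm. Therefore
\begin{equation}\label{eq:stage}
\op{\wh H_i-H}\le C(1+\Gamma_i)h_i^s.
\end{equation}
Moreover $a_i=\wh H_i^{-1}[(\wh H_i-H)\hat x_0-\epsilon_0]$, so w.h.p.
\[
\norm{a_i}\le Ch_i^{1+s}\log n\le h_i^{1+s/2}\le h_{i+1}.
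\]

\emph{Step 4: Conclusion.}
The number of stages is constant. By induction, \eqref{eq:stage} holds w.h.p.\ for $i=i_*$, and so $\E[\op{\wh H_{i_*}-H}\wedge1]\le Ch^s$. Lemma~\ref{lem:noise} gives $\E[\op{\wh S-S}\wedge1]\le CT^{-1/2}\le Ch^s$. Inequality \eqref{eq:plug} and the truncation \eqref{eq:trunc} complete the proof.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Covariance estimation from the trajectory.}
The closest work is \citet{ni2026}. From it we take the minimax formulation, the use of regression to estimate $V$, and the divergence calculation \eqref{eq:kl}. \citet{belomestny2026} adapt its two-point lower bound to dimension one. Batch-means estimators were developed by \citet{chen2020} and \citet{zhu2023}, and de-biased by \citet{wei2026}. The last of these needs only eight noise moments and no analogue of \ref{A4}, so it covers problems outside our class. Its bound is stated in fixed dimension, with no modulus of continuity for the Hessian. By Theorem~\ref{thm:rough}, no bound of that order holds uniformly over $\Pc_{d,s}$ when $s<(1-\alpha)/\alpha$.

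\paragraph{Other observation models.}
The plug-in estimator of \citet{chen2020} observes sample Hessians, so our lower bounds do not apply to it. In growing dimension, \citet{agrawalla2025} give Gaussian approximations and an online variance estimator for linear functionals of least-squares SGD.

\paragraph{Regression on dependent data.}
Least-squares slope estimates in stochastic approximation were studied by \citet{lai1981}. For linear dynamical systems, \citet{simchowitz2018} and \citet{sarkar2019} obtain operator-norm bounds from small-ball and self-normalized arguments. Lemmas~\ref{lem:noise} and~\ref{lem:gram} build on that approach. The averaging over a ball in Lemma~\ref{lem:gram} is a version of the smoothing used by \citet{oliveira2016} and \citet{mourtada2022}. Block centering is the within transformation for fixed effects, whose bias in autoregressions was analyzed by \citet{nickell1981}. The displacement it removes is the step-size bias studied by \citet{dieuleveut2020}. The main additional ingredient here is the operator-norm control of the nonlinear remainder in Lemmas~\ref{lem:var} and~\ref{lem:nonlin}.

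\paragraph{Nonparametric derivative estimation.}
The rate in Theorem~\ref{thm:rough} is the pointwise rate of \citet{stone1980} for the derivative of a $(1+s)$-smooth function, with the sample size replaced by the local design intensity $n\eta^{-d/2}$. Its lower bound uses the usual bump construction. The localized estimator resembles the finite-difference Jacobian estimates of \citet{venter1967} and \citet{wei1987}. Those procedures choose their query points, whereas ours waits for SGD to visit them.

\section{Discussion}\label{sec:discussion}

\subsection{Why One Block Is Not Enough}

Let $\wh H^{(1)}$ be the Hessian estimate in \eqref{eq:est} with $K=1$. It can fail in a range of dimensions where the block-centered estimate is consistent.

\begin{proposition}[Failure of global centering]\label{prop:fail}
Let $1/2<\alpha<2/3$, and let $d=d_n$ satisfy $d/n^{\alpha/2}\to\infty$ and $d/n^{1-\alpha}\to0$. There are problems in $\Pc_{d,1}$ with $H=S=I$ for which
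\[
\op{\wh H^{(1)}-H}\ge1-o_P(1).
\]
\end{proposition}

\begin{proof}
Write $x=(a,w)\in\R\times\R^{d-1}$, and use the model \eqref{eq:gauss} with
\[
F(x)=\tfrac12\norm x^2+\kappa\,\frac{a\norm w^2}{1+\norm x^2}.
\]
The second and third derivatives of the fraction are bounded in operator norm by an absolute constant. So the problem lies in $\Pc_{d,1}$ for a small constant $\kappa>0$, and $H=I$. Also,
\[
\partial_aF=a+\kappa\norm w^2+O(\norm x^4),\qquad\nabla_wF=w+O(\norm x^2).
\]

\emph{Step 1: The mean moves.}
Let $\langle\cdot\rangle$ denote the time average over either half of $\W$. By summation by parts and Lemma~\ref{lem:mom}, the averages of $(a_t-a_{t+1})/\eta_t$ and $(\norm{w_t}^2-\norm{w_{t+1}}^2)/\eta_t$ are $O_P(r/T)$. Expanding both with \eqref{eq:sgd} gives
\begin{align*}
\langle a_t\rangle+\kappa\langle\norm{w_t}^2\rangle&=O_P(r/T+r^3+N^{-1/2}),\\
2\langle\norm{w_t}^2\rangle-(d-1)\langle\eta_t\rangle&=O_P(r/T+r^3+N^{-1/2}).
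\end{align*}
These errors are $o_P(r^2)$, because $r\to0$, $rT\ge d\sqrt\eta\to\infty$, and $Nr^4=Td^2\eta\to\infty$. Thus
\[
\langle a_t\rangle=-\tfrac\kappa2(d-1)\langle\eta_t\rangle+o_P(r^2).
\]
The values of $\langle\eta_t\rangle$ on the two halves differ by at least $c\eta$. With probability tending to one, the one-block Gram matrix therefore satisfies
\[
\lambda_{\max}(G)\ge G_{11}\ge cNr^4=cTd^2\eta\gg T.
\]

\emph{Step 2: The fitted curvature.}
Let $v$ be a unit top eigenvector of $G$, and put $b_t=v^\top(x_t-\bar x^{(1)})$. Then
\[
2b_t\,v^\top y_t=\frac{b_t^2-b_{t+1}^2}{\eta_t}+\eta_t(v^\top y_t)^2.
\]
Sum over $\W$, using $1/\eta_t-1/\eta_{t-1}\le C/T$ and $\sum_{t\in\W}b_t^2=\lambda_{\max}(G)$:
\[
2\lambda_{\max}(G)\,v^\top\wh H^{(1)}v\le\frac{b_N^2}\eta+\frac{C\lambda_{\max}(G)}T+T\op{\wh S}.
\]
Lemmas~\ref{lem:mom} and~\ref{lem:noise} give $b_N^2/\eta=O_P(d)$ and $\op{\wh S}=O_P(1)$. By Step~1, $v^\top\wh H^{(1)}v\le o_P(1)$, whereas $v^\top Hv=1$.
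\end{proof}

\subsection{Choice of the Step-Size Exponent}

For fixed $d$, Theorems~\ref{thm:minimax} and~\ref{thm:rough} combine into
\[
\mathfrak R(n,d,s)\asymp n^{-\min\left\{\frac{1-\alpha}2,\ \frac{s(2+\alpha d)}{2(2s+d+2)}\right\}},\qquad 0<s\le1.
\]
The first exponent decreases with $\alpha$ and the second increases. Larger steps spread the iterates and make the slope easier to measure, but they leave fewer iterates near $x^*$. For a Lipschitz Hessian, the rate improves as $\alpha\downarrow1/2$. For $s<1$, the best choice is $\alpha=1/(1+s)$, which gives the rate $n^{-s/(2+2s)}$ in every fixed dimension.

\section{Conclusion}\label{sec:conclusion}

The minimax risk of estimating $V$ from one SGD trajectory has order $\min\{1,\sqrt{d/n^{1-\alpha}}\}$ exactly when the H\"older exponent of the Hessian is at least $(1-\alpha)/\alpha$. Block-centered regression attains it online. For rougher Hessians in fixed dimension, a localized estimator attains the slower minimax rate. Three problems are not settled here.
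\begin{enumerate}[(1)]
\item \textbf{Rough Hessians in growing dimension.} Theorem~\ref{thm:upper} gives an upper bound for all $(n,d,s)$, but below the threshold we have matching bounds only for fixed $d$ and known $s$.
\item \textbf{Weaker noise conditions.} Our proofs use independent samples, sub-Gaussian tails and a lower bound on $S$. We do not know how far these can be relaxed while keeping the factor $\sqrt d$.
\item \textbf{Coverage.} Confidence sets in growing dimension also need a quantitative form of \eqref{eq:clt}, which is a separate question from estimating $V$.
\end{enumerate}

\end{document}
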